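# A short proof of the optimality of Higher Criticism classification in the sparse Gaussian graphic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two Gaussian classes in high dimension, with rare and weak useful features and a sparse precision matrix $\Omega$. Fan, Jin and Yao (2013) identified the phase boundary for classification and studied its attainment by Higher Criticism Thresholding (HCT). We give a short, self-contained proof of both sides of this result.

For the upper bound, a one-dimensional inequality shows that the HC functional bounds Fisher's separation from below at every threshold, so its maximizer never has to be located. For the lower bound, a Gaussian rotation bounds the advantage of any classifier by the norm of a posterior mean, which we estimate one coordinate at a time. Several of the original hypotheses are not needed. We also show by counterexample that the original upper bounds need two corrections, one on how the threshold is truncated when $n\ll\sqrt p$ and one on the conditioning of an estimated $\Omega$.

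## 1. Introduction

Suppose we observe $n$ pairs $(X_i,Y_i)$ and wish to predict the label of one more pair $(X,Y)$ from $X$. Given $\mu\in\mathbb R^p$, the pairs are independent, each label is uniform on $\{-1,1\}$, and a feature vector with label $y$ has law $\mathcal N(y\mu,\Sigma)$. Write $\Omega=\Sigma^{-1}$, $u=\sqrt n\,\mu$ and
$$Z=n^{-1/2}\sum_{i=1}^nY_iX_i\sim\mathcal N(u,\Sigma).$$

The main result of Fan, Jin and Yao [5, Theorems 1.1–1.3] is the phase diagram of this problem. Below an explicit curve every classifier fails, and above it their HCT classifier succeeds. We first recall the classifier and the model. Throughout, $L_p\ge1$ is a nonrandom factor of size $p^{o(1)}$ that may change between occurrences, and "w.h.p." means with probability tending to one.

### 1.1. Rare and weak model

Fix $(\beta,r,\theta)\in(0,1)^3$ with
$$(1-\theta)/2<\beta<1-\theta,$$
and set $n=p^\theta$, $\varepsilon=p^{-\beta}$ and $\tau=\sqrt{2r\log p}$. The coordinates $u_j$ are independent. Each equals $\tau$ with probability $\varepsilon$, in which case $j$ is a *signal*, and equals $0$ otherwise.

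We assume that $\Omega$ is positive definite, has unit diagonal, and has at most $K\le L_p$ nonzero entries per row. Hence $|\Omega_{jk}|\le1$ and $\|\Omega\|\le K$. These assumptions are in force in all statements below.

### 1.2. The HCT classifier

Let $\hat\Omega$ be $\Omega$ or an estimate of it, and let $\hat Z=\hat\Omega Z$. Put $\psi_t(z)=\operatorname{sgn}(z)1\{|z|\ge t\}$ and $w_t=(\psi_t(\hat Z_j))_{j\le p}$. The classifier with threshold $t$ predicts the sign of $w_t'\hat\Omega X$. For a fixed or data-driven $t$, its error is
$$\operatorname{Err}(t)=P(Y\,w_t'\hat\Omega X\le0).$$

Write $\bar\Psi_d(t)=P(|\mathcal N(d,1)|\ge t)$ and $\bar\Psi=\bar\Psi_0$, and define
$$N(t)=\#\{j:|\hat Z_j|\ge t\},\qquad B(t)=p\bar\Psi(t),\qquad \mathrm{HC}(t)=\frac{N(t)-B(t)}{\sqrt{N(t)(1-N(t)/p)}}.$$
We set $\mathrm{HC}(t)=0$ when the denominator vanishes. With $t_q=\sqrt{2q\log p}$ and $q_0=(1-2\theta)_+$, the cutoffs used in [5] are
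$$s_0=\bar\Psi^{-1}(1/2),\qquad \tilde s=\max\{s_0,t_{q_0}\},\qquad s^*=t_1.$$

Let $T(s)$ be a maximizer of HC over $[s,s^*]$. Then $T(s_0)$ is the HC threshold of [5, Section 2.3]. The floor $\tilde s$ is meant to guard against errors in $\hat\Omega$. It equals $s_0$ when $\theta\ge1/2$.

### 1.3. Lower bound

The phase boundary and the exponent behind it are
$$\rho^*_\theta(\beta)=\begin{cases}\beta-\frac{1-\theta}2,&\beta\le\frac34(1-\theta),\\[2pt] \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>\frac34(1-\theta),\end{cases}\qquad
\delta=\begin{cases}\beta-r,&r\le\beta/3,\\ \frac{(\beta+r)^2}{8r},&\beta/3<r<\beta,\\ \beta/2,&r\ge\beta.\end{cases}$$
As a function of $r$, $\delta$ decreases strictly from $\beta$ to $\beta/2$ on $(0,\beta]$ and is constant afterwards. It equals $(1-\theta)/2$ at $r=\rho^*_\theta(\beta)<\beta$. Therefore
$$r-\rho_\theta^*(\beta)\quad\text{and}\quad(1-\theta)/2-\delta\quad\text{have the same sign.}\tag{1.1}$$

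**Theorem 1.1.** *Allow the signals to be drawn independently from any distribution $H_p$ on $[-\tau,\tau]$. For large $p$, every trained classifier has error at least*
$$\tfrac12-C\tau\sqrt K\,p^{(1-\theta)/2-\delta},$$
*where $C$ is an absolute constant. This tends to $1/2$ if $r<\rho^*_\theta(\beta)$.*

### 1.4. Optimality of HCT ($\Omega$ is known)

**Theorem 1.2.** *If $\hat\Omega=\Omega$ and $r>\rho_\theta^*(\beta)$, then $\operatorname{Err}(T(s_0))\to0$.*

The hypotheses $|\Omega_{jk}|\le a<1$ for $j\ne k$ and $\|\Sigma\|\le b$ of [5] are not needed here.

### 1.5. Optimality of HCT ($\Omega$ is unknown)

**Definition 1.1.** A symmetric estimator $\hat\Omega$ is *acceptable* if the following hold.

- Given $\mu$, the pair $(Z,\hat\Omega)$ is independent of $(X,Y)$.
- W.h.p., $\hat\Omega$ has at most $L_p$ nonzero entries per row and $\max_{j,k}|\hat\Omega_{jk}-\Omega_{jk}|\le L_p/\sqrt n$.

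This includes the estimators of [5, Definition 1.4]. The dependence between $\hat\Omega$ and $Z$ is arbitrary.

**Theorem 1.3.** *Suppose $\hat\Omega$ is acceptable and $\|\Sigma\|\le L_p$. If $r>\rho_\theta^*(\beta)$ and $r\ge\min\{(1-2\theta)/4,\ \beta/3\}$, then $\operatorname{Err}(T(\tilde s))\to0$.*

The conditions on $r$ follow from condition (a) of [5], and condition (b) is not needed. For $\theta\ge1/2$ they reduce to $r>\rho_\theta^*(\beta)$.

### 1.6. Comparison with the original statements

Besides dropping hypotheses, we have departed from [5] in two ways. Both changes are necessary.

First, [5, Theorem 1.3] places no bound on $\Sigma$ when $r<\beta$. That clause is false; see Section 5.2.

Second, in [5, (1.12) and Section 3.1] the floor is applied *after* maximizing, which gives
$$T^+=\max\{T(s_0),\tilde s\}.$$
For $\theta\ge1/2$ the rules $T^+$, $T(s_0)$ and $T(\tilde s)$ coincide. For $\theta<1/2$, the conclusions of [5, Theorems 1.2–1.3] hold for $T^+$ on only part of the stated range. The next theorem determines that part.

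**Theorem 1.4.** *Let $\theta<1/2$, $r>\rho^*_\theta(\beta)$ and $\sigma_0=1-\beta-(\sqrt{q_0}-\sqrt r)_+^2$.*

*(i) Let $\hat\Omega=\Omega$. If $\sigma_0>3\theta/2$ or $r\ge q_0/4$, then $\operatorname{Err}(T^+)\to0$. If $\sigma_0<3\theta/2$ and $r<q_0/4$, then $\operatorname{Err}(T^+)\to1/2$ for $\Omega=I$.*

*(ii) Let $\hat\Omega$ be acceptable, $\|\Sigma\|\le L_p$ and $r\ge q_0/4$. If $\sigma_0>3\theta/2$ or $\delta<\theta/2$, then $\operatorname{Err}(T^+)\to0$. If $\sigma_0<3\theta/2$ and $\delta>\theta/2$, then $\operatorname{Err}(T^+)\to1/2$ for $\Omega=I$ and $\hat\Omega=(1+n^{-1/2})I$.*

For example, $(\theta,\beta,r)=(\frac14,\frac25,\frac1{32})$ meets the hypotheses of [5, Theorem 1.2] and falls in the failure case of (i). The triple $(\frac14,\frac7{10},\frac35)$ meets those of [5, Theorem 1.3] and falls in the failure case of (ii). The cases that Theorem 1.4 leaves undecided lie on the curves $\sigma_0=3\theta/2$ and $\delta=\theta/2$.

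The threshold is also described in [5, Section 1.3] by an unrestricted search over order statistics. Section 5.3 treats that version.

### 1.7. Comparison with earlier proofs

For $\Omega=I$, the phase diagram is due to Donoho and Jin [2, 3], Jin [9], and Ingster, Pouet and Tsybakov [6]. Following the plan of [3], the proof in [5] shows that the empirical maximizer of HC is near the population maximizer, and that this is near the threshold with the best separation. This takes sharp two-sided approximations, an analysis of interference between neighboring signals, and separate arguments for $r<\beta$ and $r\ge\beta$. It also gives the location of the threshold, which we neither need nor recover.

We use only the *value* of HC at the selected threshold. Moryoussef and Kipnis [11] argue in this way for multiclass problems with independent features and $n=p^{o(1)}$, where a large value of HC forces many useful features to be selected. That count is not enough here, because $\Omega$ spreads each signal into means of either sign and of arbitrarily small size. Lemma 2.1 handles all such means at once. A coordinate can raise the expected count only by contributing proportionally to the margin, so interference needs no analysis.

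The lower bound in [5] combines Hellinger distance estimates with graph coloring; see the account in [10]. Ours uses neither. Its ingredients are classical: the rotation argument of Maurey and Pisier [12], Tweedie's formula [4], and the device of revealing all coordinates but one, familiar from variable selection [8].

We keep two things from earlier work. One is the calculation of exponents in Section 2.2 [3, 5]. The other is the use of coloring to extend Bernstein's inequality to locally dependent sums [5, 7].

### 1.8. Content and notation

Section 2 compares the ideal versions of HC and of the margin. Section 3 passes to the data and proves Theorems 1.2–1.3. Section 4 proves Theorem 1.1. Section 5 justifies Section 1.6 and is not used in the proofs of Theorems 1.1–1.3.

All estimates are for large $p$, and $\|\cdot\|$ is the Euclidean or spectral norm. The standard normal density $\phi$ and tail $\bar\Phi$ satisfy the usual bounds
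$$\phi(x)\le(1+|x|)\bar\Phi(x)\quad(x\in\mathbb R),\qquad \bar\Phi(x)\le\tfrac12e^{-x^2/2}\quad(x\ge0).\tag{1.2}$$

## 2. Ideal HC and ideal margin

### 2.1. Fisher's separation and the key inequality

Define the margin $M(t)=w_t'\hat\Omega u$ and the variance $V(t)=w_t'\hat\Omega\Sigma\hat\Omega w_t$. Given $(u,Z,\hat\Omega)$, the variable $Yw_t'\hat\Omega X$ is $\mathcal N(M(t)/\sqrt n,V(t))$. So when $V(t)>0$ the conditional error is
$$\bar\Phi\Big(M(t)\big/\sqrt{nV(t)}\Big).\tag{2.1}$$
The argument of $\bar\Phi$ is half of Fisher's separation.

Let $d=\Omega u$ and $\tilde Z=\Omega Z$. Given $u$, we have $\tilde Z\sim\mathcal N(d,\Omega)$ and $|d_j|\le K\tau$. The ideal count, margin and HC functional are
$$N_0(t)=\sum_j\bar\Psi_{d_j}(t),\qquad M_0(t)=\sum_jd_jE[\psi_t(\tilde Z_j)\mid u],\qquad W(t)=\frac{N_0(t)-B(t)}{\sqrt{N_0(t)}}.$$

**Lemma 2.1.** *For $t\ge0$, $\bar\Psi_a(t)$ is nondecreasing in $|a|$. If $\xi\sim\mathcal N(a,1)$, then*
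$$\bar\Psi_a(t)-\bar\Psi(t)\le t\,a\,E\psi_t(\xi).$$
*Consequently $0\le N_0(t)-B(t)\le tM_0(t)$ for every $u$.*

*Proof.* By symmetry we may take $a\ge0$. Put $S(x)=\int_{t-x}^{t+x}\phi$, so that $E\psi_t(\xi)=S(a)$. For $0\le x\le a$,
$$0\le\frac{\partial}{\partial x}\bar\Psi_x(t)=\phi(t-x)-\phi(t+x)=\int_{t-x}^{t+x}y\,\phi(y)\,dy\le tS(x)\le tS(a).$$
The first two inequalities hold because $\phi(t+y)\le\phi(t-y)$ for $y\ge0$. Integrate over $x\in[0,a]$. For the last claim, take $a=d_j$ and sum over $j$. ∎

### 2.2. One good threshold

By (1.2), uniformly in $0\le q\le1$,
$$p^{1-q}/L_p\le B(t_q)\le p^{1-q},\qquad p\varepsilon\bar\Psi_\tau(t_q)=p^{\sigma(q)+o(1)},\tag{2.2}$$
where $\sigma(q)=1-\beta-(\sqrt q-\sqrt r)_+^2$. Define
$$h(q)=\min\Big\{\sigma(q)-\frac{1-q}2,\ \frac{\sigma(q)}2\Big\}.$$

**Lemma 2.2.** *For each fixed $q\in(0,1]$, w.h.p. $W(t_q)\ge p^{h(q)}/L_p$.*

*Proof.* The expected number of signals $j$ with $\Omega_{jk}\ne0$ for some other signal $k$ is at most $Kp\varepsilon^2=o(p\varepsilon)$. So w.h.p. at least $p\varepsilon/2$ indices have $d_j=\tau$. By Lemma 2.1 the other indices contribute nonnegatively to $N_0-B$. Since $(\sqrt q-\sqrt r)_+^2<q$,
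$$N_0(t_q)-B(t_q)\ge\tfrac12p\varepsilon\,[\bar\Psi_\tau(t_q)-\bar\Psi(t_q)]\ge p^{\sigma(q)}/L_p.$$
Now use $x/\sqrt{B+x}\ge2^{-1/2}\min\{x/\sqrt B,\sqrt x\}$ with $x=N_0-B$. ∎

To maximize $h$, note that $\sigma(q)-(1-q)$ is strictly increasing. Its zero is $q_1=(\beta+r)^2/(4r)$ if $r<\beta$, and $q_1=\beta$ otherwise. On $[0,q_1]$, $h$ equals the first term of the minimum, which increases up to $q=4r$ and then decreases. Beyond $q_1$, $h=\sigma/2$ is nonincreasing. Thus $h$ increases up to $q^*$ and is nonincreasing afterwards, where substitution gives
$$q^*=\min\{4r,q_1\}\le2\delta,\qquad h(q^*)=\tfrac12-\delta.\tag{2.3}$$
By (1.1), if $r>\rho_\theta^*(\beta)$ then $0<q^*<1$ and $h(q^*)>\theta/2$.

## 3. Classification by HCT

We treat two cases together. In the *known case*, $\hat\Omega=\Omega$. In the *estimated case*, $\hat\Omega$ is acceptable and $\|\Sigma\|\le L_p$.

### 3.1. Stochastic control of the count and the margin

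Let $\eta=1/p$ in the known case, and $\eta=L_p/\sqrt n$ with a large enough factor $L_p$ in the estimated case. Then w.h.p.
$$\|\hat Z-\tilde Z\|_\infty\le\eta,\qquad\|\hat\Omega u-d\|_\infty\le\eta,\qquad V(t)\le L_pN(t)\ \text{ for all }t>0.\tag{3.1}$$
In the known case this is just $w_t'\Omega w_t\le KN(t)$. In the estimated case, w.h.p. each row of $\hat\Omega-\Omega$ has $\ell^1$ norm at most $L_p/\sqrt n$, and $\|Z\|_\infty\le\tau+2\sqrt{\|\Sigma\|\log p}$. This gives the first two bounds. By symmetry it also gives $\|\hat\Omega\|\le K+1$, and the third bound follows.

We use Bernstein's inequality [1, Chapter 2] in the following form. A sum of independent variables bounded by $1$ in absolute value, with total variance at most $v$, is within $2(\sqrt{vx}+x)$ of its mean with probability at least $1-2e^{-x}$.

Greedy coloring splits $\{1,\dots,p\}$ into at most $K$ classes, with $\Omega_{jk}=0$ for distinct $j,k$ in the same class. Given $u$, the $\tilde Z_j$ within a class are independent. Apply Bernstein's inequality to each class with $x=3\log p$. Conditionally on $u$, if $|g_j|\le1$ and $\sum_jEg_j(\tilde Z_j)^2\le v$, we obtain
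$$\Big|\sum_j\big[g_j(\tilde Z_j)-Eg_j(\tilde Z_j)\big]\Big|\le L_p(\sqrt v+1)\tag{3.2}$$
with probability at least $1-2Kp^{-3}$.

**Lemma 3.1.** *W.h.p., for all $t\in[s_0,s^*]$,*
$$|N(t)-N_0(t)|+|M(t)-M_0(t)|\le L_p\big[\sqrt{N_0(t)}+\eta N_0(t)\big].$$

*Proof.* Condition on $u$. Let $s$ run over the grid $s_0,s_0+1/p,\dots$ in $[s_0,s^*]$. Put
$$I_s=\{z:\big||z|-s\big|\le2\eta\},\qquad D_s=\#\{j:\tilde Z_j\in I_s\}.$$
By (1.2), the derivative of $x\mapsto\log\bar\Psi_{d_j}(x)$ on $[0,s^*+1]$ is at most $1+x+|d_j|\le L_p$ in absolute value. Hence $ED_s\le L_p\eta N_0(s)$.

Apply (3.2) with $v=N_0(s)$ to the three families $|\psi_s|$, $d_j\psi_s/(K\tau)$ and $1_{I_s}$. Note that $N_0(s)\ge B(s^*)\ge1/L_p$. A union bound shows that w.h.p., at every grid point,
$$\Big|\sum_j|\psi_s(\tilde Z_j)|-N_0(s)\Big|+\Big|\sum_jd_j\psi_s(\tilde Z_j)-M_0(s)\Big|+D_s\le L_p\big[\sqrt{N_0(s)}+\eta N_0(s)\big].$$

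Now let $s\le t<s+1/p$. By (3.1), $\psi_t(\hat Z_j)=\psi_t(\tilde Z_j)=\psi_s(\tilde Z_j)$ unless $\tilde Z_j\in I_s$. So replacing $\psi_s(\tilde Z_j)$ by $\psi_t(\hat Z_j)$ changes each sum by at most $2K\tau D_s$. Likewise, replacing $s$ by $t$ changes $N_0$ and $M_0$ by at most $2K\tau ED_s$, and in particular $N_0(t)\sim N_0(s)$.

This proves the bound for $N(t)$, and for $\sum_jd_j\psi_t(\hat Z_j)$ in place of $M(t)$. By (3.1), that sum differs from $M(t)$ by at most $\eta N(t)\le L_p\eta N_0(t)$. ∎

### 3.2. HC as a lower bound for Fisher's separation

**Lemma 3.2.** *Let $R(t)=L_p[1+\eta\sqrt{B(t)}]$, with a large enough factor $L_p$. W.h.p., for all $t\in[s_0,s^*]$,*
$$\tfrac12W-R\le\mathrm{HC}\le3W+R,\qquad\text{and}\qquad\frac M{\sqrt N}\ge\frac W{2s^*}-R\quad\text{if }N\ge1.$$

*Proof.* The expected number of nonzero $d_j$ is at most $Kp\varepsilon=o(p)$. So w.h.p. $N_0(s_0)\le2p/3$, and Lemma 3.1 gives
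$$N(t)\le3p/4\qquad\text{for all }t\ge s_0.\tag{3.3}$$

Let $\Lambda$ be the factor $L_p$ in Lemma 3.1. If $N_0\le\Lambda^2\log p$, then $N$, $B$, $W$, $|\mathrm{HC}|$ and $|M|$ are all at most $L_p$, and the claims are trivial.

Otherwise $N/N_0\to1$ uniformly. Since $\sqrt{N_0}=W+B/\sqrt{N_0}\le W+\sqrt B$,
$$\frac{|N-N_0|+|M-M_0|}{\sqrt{N_0}}\le\Lambda\eta W+\Lambda(1+\eta\sqrt B),\qquad\text{where }\Lambda\eta=o(1/s^*).$$
By (3.3), HC equals $(N-B)/\sqrt{N_0}$ times a factor between $1-o(1)$ and $2+o(1)$. This gives the first claim. The second follows because $M_0/\sqrt{N_0}\ge W/s^*$ by Lemma 2.1. ∎

Let $\mathcal I=[s_0,s^*]$ in the known case and $\mathcal I=[\tilde s,s^*]$ in the estimated case. Since $B(\tilde s)\le n^2$, in both cases
$$R(t)\le L_p\sqrt n\qquad\text{for }t\in\mathcal I.\tag{3.4}$$

**Corollary 3.1.** *Let $\hat t\in\mathcal I$ be any threshold computed from $(Z,\hat\Omega)$. If $\mathrm{HC}(\hat t)\ge p^c\sqrt n$ w.h.p. for some fixed $c>0$, then $\operatorname{Err}(\hat t)\to0$.*

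*Proof.* By Lemma 3.2 and (3.4), w.h.p. at $\hat t$,
$$\frac M{\sqrt N}\ge\frac{\mathrm{HC}}{6s^*}-L_p\sqrt n\ge\frac{p^c\sqrt n}{7s^*}.$$
Since $V\le L_pN$, we get $M/\sqrt{nV}\ge p^c/L_p$. Take expectations in (2.1). ∎

### 3.3. Proof of Theorems 1.2–1.3

In both theorems the threshold $\hat t$ maximizes HC over $\mathcal I$. It suffices to find a fixed $q\in(0,1)$ with $t_q\in\mathcal I$ and $h(q)>\theta/2$. Indeed, Lemmas 2.2 and 3.2 and (3.4) then give, w.h.p.,
$$\mathrm{HC}(\hat t)\ge\mathrm{HC}(t_q)\ge p^{h(q)}/L_p-L_p\sqrt n,\tag{3.5}$$
and Corollary 3.1 applies.

For Theorem 1.2, take $q=q^*$. The same choice proves Theorem 1.3 if $q^*\ge q_0$.

If $q^*<q_0$, then $\theta<1/2$, and we take $q=q_0$. Either hypothesis, $4r\ge q_0$ or $r\ge\beta/3$, forces $q^*=q_1$. Hence $q_0>q_1$, and
$$h(q_0)=\sigma(q_0)/2>(1-q_0)/2=\theta>\theta/2.\qquad∎$$

## 4. Impossibility of classification

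### 4.1. Bayes error and the posterior mean

Let $\mathcal D$ be the training data. Let $\mathcal D^+$ consist of $\mathcal D$ and one further observation $X^+\sim\mathcal N(\mu,\Sigma)$, independent of $\mathcal D$ given $\mu$.

**Lemma 4.1.** *For any prior on $\mu$ with bounded support, every classifier has error at least*
$$\frac12-\frac{\sqrt{2\pi}}4\,E\big\|\Omega^{1/2}E[\mu\mid\mathcal D^+]\big\|.$$

*Proof.* Let $\gamma=\mathcal N(0,I)$, $v=\Omega^{1/2}\mu$ and $f(x)=E[e^{v'x-\|v\|^2/2}\mid\mathcal D]$. Given $\mathcal D$ and $Y=\pm1$, the vector $\Omega^{1/2}X$ has density $f(\pm x)$ with respect to $\gamma$. So the Bayes error given $\mathcal D$ is
$$\frac12-\frac14\int|f(x)-f(-x)|\,d\gamma(x).$$

Take independent $\xi,\zeta\sim\gamma$ and put $\xi_a=\xi\cos a+\zeta\sin a$, so that $\xi_0=\xi$ and $\xi_\pi=-\xi$. For each $a$, the vector $\xi_a$ and its derivative $\dot\xi_a$ are independent with law $\gamma$. Therefore, with $\mathcal D$ fixed,
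$$E|f(\xi)-f(-\xi)|\le\int_0^\pi E|\nabla f(\xi_a)'\dot\xi_a|\,da=\sqrt{2\pi}\int\Big\|\frac{\nabla f}f\Big\|\,f\,d\gamma.$$
Here $f\,d\gamma$ is the law of $\Omega^{1/2}X^+$ given $\mathcal D$. By Bayes' formula, $\nabla f(x)/f(x)=E[v\mid\mathcal D,\ \Omega^{1/2}X^+=x]$. Average over $\mathcal D$. ∎

### 4.2. Proof of Theorem 1.1

Let $\lambda=\sqrt{1+1/n}$ and $Z^+=(\sqrt nZ+X^+)/\sqrt{n+1}\sim\mathcal N(\lambda u,\Sigma)$. The likelihood of $u$ given $\mathcal D^+$ is proportional to $\exp(\lambda u'\Omega Z^+-\lambda^2u'\Omega u/2)$.

Fix $j$ and reveal all $u_k$ with $k\ne j$. Since $\Omega_{jj}=1$ and the prior is a product, the posterior of $u_j$ then depends only on
$$y=(\Omega Z^+)_j-\lambda\sum_{k\ne j}\Omega_{jk}u_k,$$
whose law given $u$ is $\mathcal N(\lambda u_j,1)$. Put $\ell(y)=\int e^{\lambda xy-\lambda^2x^2/2}\,dH_p(x)$. By Jensen's inequality and Bayes' formula,
$$E\big(E[u_j\mid\mathcal D^+]\big)^2\le E\big(E[u_j\mid y]\big)^2\le\tau^2\int\frac{(\varepsilon\ell)^2}{1-\varepsilon+\varepsilon\ell}\,\phi.$$

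For $\alpha\in[1,2]$, $z\ge0$ and $\varepsilon\le1/2$, we have $z^2/(1-\varepsilon+z)\le2\min\{z,z^2\}\le2z^\alpha$. Jensen's inequality also gives
$$\int\ell^\alpha\phi\le e^{\alpha(\alpha-1)\lambda^2\tau^2/2}\le2p^{\alpha(\alpha-1)r}.$$
Choose $\alpha$ to be the point of $[1,2]$ nearest to $(\beta+r)/(2r)$. Then $\alpha\beta-\alpha(\alpha-1)r=2\delta$, so
$$E\big(E[u_j\mid\mathcal D^+]\big)^2\le4\tau^2p^{-2\delta}.$$

Summing over $j$ and using $\|\Omega\|\le K$ gives
$$E\big\|\Omega^{1/2}E[\mu\mid\mathcal D^+]\big\|\le\Big(\frac Kn\cdot4\tau^2p^{1-2\delta}\Big)^{1/2}=2\tau\sqrt K\,p^{(1-\theta)/2-\delta}.$$
Lemma 4.1 and (1.1) complete the proof. ∎

## 5. Scope of the original statements

### 5.1. Proof of Theorem 1.4

We need an upper bound to match Lemma 2.2. Let $J_i$ be the number of rows of $\Omega$ whose support contains at least $i$ signals. By Markov's inequality, w.h.p. $J_1\le L_pp\varepsilon$ and $J_2\le L_pp\varepsilon^2\le n$. A row with one signal has $|d_j|\le\tau$, so $N_0-B\le J_1\bar\Psi_\tau+J_2$.

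The map $x\mapsto x/\sqrt{B+x}$ is increasing, subadditive and at most $\min\{x/\sqrt B,\sqrt x\}$. Hence (2.2) and Lemma 3.2 give, w.h.p.,
$$\mathrm{HC}(t_q)\le L_p\big(p^{h(q)}+\sqrt n\big)+R(t_q)\qquad\text{for all }t_q\in[s_0,s^*].\tag{5.1}$$
Note also that $\sigma_0=\sigma(q_0)$, and that $h(q_0)>\theta/2$ exactly when $\sigma_0>3\theta/2$.

*Success.* If $\sigma_0>3\theta/2$, then $\mathrm{HC}(T^+)\ge\mathrm{HC}(\tilde s)$. So (3.5) holds with $\hat t=T^+$ and $q=q_0$, and Corollary 3.1 applies.

Suppose instead that $\sigma_0\le3\theta/2$ and $4r\ge q_0$. Then $\sigma_0<1-q_0$, so $q_0<q_1$ and $q_0\le q^*$. Thus $h\le\theta/2$ on $[0,q_0]$. By (5.1), HC on $[s_0,\tilde s]$ is at most $L_p\sqrt n$ in the known case, and at most $L_p(\sqrt n+\sqrt{p/n})$ in the estimated case.

On the other hand, $\mathrm{HC}(t_{q^*})\ge p^{1/2-\delta}/L_p$ w.h.p. This exceeds the first bound, and it exceeds the second if $\delta<\theta/2$. In these cases $T^+=T(s_0)$ w.h.p., and (3.5) holds with $q=q^*$.

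*Failure.* Let $\sigma_0<3\theta/2$, $\Omega=I$ and $\hat\Omega=\kappa I$, with $\kappa=1$ in (i) and $\kappa=1+n^{-1/2}$ in (ii). We first show that $T^+=\tilde s$ w.h.p.

- In (i), $q^*<q_0$, so $h\le\theta/2$ on $[q_0,1]$. By (5.1), HC is at most $L_p\sqrt n$ on $[\tilde s,s^*]$, which is less than $\mathrm{HC}(t_{q^*})$.
- In (ii), (5.1) bounds HC by $L_pp^{1/2-\delta}$ on $[\tilde s,s^*]$. But $N(1)$ is a sum of independent indicators with mean at least $B(1/\kappa)\ge B(1)+cp/\sqrt n$, for a constant $c>0$. By Chebyshev's inequality, w.h.p. $\mathrm{HC}(1)\ge\frac c2p^{(1-\theta)/2}$. This is larger because $\delta>\theta/2$.

At the threshold $\tilde s$ we have $E|M|\le\kappa\tau p\varepsilon\bar\Psi_\tau(\tilde s/\kappa)\le L_pp^{\sigma_0}$. Also, w.h.p. $V\ge N\ge B(\tilde s)/2\ge n^2/L_p$. Since $\sigma_0<3\theta/2$, the ratio $M/\sqrt{nV}$ tends to $0$ in probability. By (2.1) the error tends to $1/2$. ∎

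### 5.2. A bound on $\Sigma$ is needed when $\Omega$ is estimated

Fix $a\in(0,1)$ and an integer $k>1+1/a$. Let $\Omega$ be the identity, except that the off-diagonal entries of its leading $k\times k$ block equal $-(1-e^{-p})/(k-1)$. This matrix is positive definite and belongs to the class $\mathcal M_p^*(a,K_p)$ of [5]. The constant vector on the block has eigenvalue $e^{-p}$, so $\Sigma_{11}\ge e^p/k$.

Obtain an acceptable $\hat\Omega$ by adding $n^{-1/2}$ to $\Omega_{11}$. Then w.h.p. $|\hat Z_1|=|\tilde Z_1+Z_1/\sqrt n|>s^*$. On this event, for every $t\le s^*$,
$$\sqrt{V(t)}=\|\Sigma^{1/2}\hat\Omega w_t\|\ge\sqrt{e^p/(kn)}-\sqrt{Kp},\qquad|M(t)|\le L_pp.$$
By (2.1), the error tends to $1/2$ for every choice of threshold in $(0,s^*]$, whatever $(\beta,r,\theta)$ may be.

### 5.3. Searching over all order statistics

In [5, Section 1.3], HC is maximized over all the values $|\hat Z_j|$, and the result is then truncated. (The smallest value must be omitted, since the denominator vanishes there.) This adds the ranges $t>s^*$ and $t<s_0$ to the search.

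*The range $t>s^*$ changes none of our conclusions.* By (3.3) and $B(s^*)\le1$,
$$\sup_{t>s^*}\mathrm{HC}(t)\le2\sqrt{N(s^*)}\le2\,\mathrm{HC}(s^*)+2.$$
So truncating a maximizer at $s^*$ preserves the order of its HC value, and the upper bounds in Section 5.1 extend beyond $s^*$.

*The range $t<s_0$ changes nothing when $\Omega$ is known.* Put $x=p-B(t)$ and $G=p-N(t)$. Apply (3.2) to the indicators $1\{|\tilde Z_j|<t\}$ with $d_j=0$, at the thresholds where $x$ is an integer. By monotonicity and $J_1\le L_pp\varepsilon$, w.h.p.
$$x-G\le L_p(\varepsilon x+\sqrt x+1)\qquad\text{for all }t<s_0.$$
In particular, either $x\le2G$ or $x\le L_p$. Since $N(t)\ge N(s_0)\ge p/4$ w.h.p., for $G\ge1$ we get
$$\mathrm{HC}(t)\le2(x-G)_+/\sqrt G\le L_p(\varepsilon\sqrt p+1)=o(\sqrt n).$$
By (3.5), w.h.p. the maximizer is not in this range. Theorems 1.2 and 1.4(i) therefore hold for the unrestricted search. The failure in Theorem 1.4(ii) also persists, since adding low thresholds cannot move the maximizer above $\tilde s$.

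*When $\Omega$ is estimated, the restriction $t\ge s_0$ of [5, Section 2.3] cannot be dropped.* Let $\theta\ge1/2$, so that the floor in [5, (1.12)] is zero, and let $\Omega=I$. W.h.p. we can match each $j$ with $|Z_j|<n^{-1/2}$ to a distinct $k$ with $|Z_k|\ge1$. Modify the identity by setting $\hat\Omega_{jk}=\hat\Omega_{kj}=n^{-1/2}\operatorname{sgn}(Z_jZ_k)$ on matched pairs. This estimator is acceptable, and every $|\hat Z_j|$ is at least $n^{-1/2}$.

At the second smallest $|\hat Z_j|$, HC is then at least $p-1-B(n^{-1/2})$, which is of order $p/\sqrt n\gg\sqrt p$. Since $\mathrm{HC}\le2\sqrt p$ whenever $N\le3p/4$, the maximizer keeps more than $3p/4$ features. There $V\ge p/2$ and $|M|\le2\|u\|_1\le L_pp\varepsilon$ w.h.p. So $|M|/\sqrt{nV}\le L_pp^{(1-\theta)/2-\beta}\to0$, and the error tends to $1/2$.

## References

[1] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

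[2] Donoho, D. and Jin, J. (2008). Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proc. Natl. Acad. Sci. USA* **105** 14790–14795.

[3] Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philos. Trans. R. Soc. A* **367** 4449–4470.

[4] Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* **106** 1602–1614.

[5] Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41** 2537–2571. arXiv:1212.5332.

[6] Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Philos. Trans. R. Soc. A* **367** 4427–4448.

[7] Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

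[8] Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40** 73–103.

[9] Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. *Proc. Natl. Acad. Sci. USA* **106** 8859–8864.

[10] Jin, J. and Ke, Z. T. (2014). Rare and weak effects in large-scale inference: Methods and phase diagrams. arXiv:1410.4578.

[11] Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: Fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

[12] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Lecture Notes in Math. **1206** 167–241. Springer.
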